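# Optimal regularity and low-order penalty equations for semidefinite obstacle problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the semidefinite linear complementarity problem between a matrix field $X$ on a domain in $\mathbb R^d$ and $\mathcal L(-\Delta X)+Q$, where $\mathcal L$ is a constant invertible linear transformation. For $d\ge2$ we determine exactly when all continuous solutions with Hölder data are locally $C^{1,1}$: the inverse of $\mathcal L$ must satisfy semidefinite forms of strict semimonotonicity and nondegeneracy. The Cartesian P-property implies both conditions, although it no longer guarantees uniqueness. Under these conditions we then consider finite difference low-order penalty equations on a cube with zero boundary values. If the penalty is strong enough relative to the mesh, they have solutions whose interior second differences are uniformly bounded and which converge along subsequences. For strongly monotone $\mathcal L$ and a fixed power penalty, no relation between the penalty parameter and the mesh is needed.

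**Keywords:** Semidefinite linear complementarity problem; Obstacle problem; Low-order penalty equation; Cartesian P-property; Optimal regularity

## 1. Introduction

Let $\mathbb S$ be the space of real symmetric $n\times n$ matrices that are block diagonal with $m$ blocks of prescribed sizes. Given a linear transformation $\mathcal L$ of $\mathbb S$ and $Q\in\mathbb S$, the semidefinite linear complementarity problem (SDLCP) [15] asks for $X\succeq0$ such that $\mathcal L(X)+Q$ is positive semidefinite and orthogonal to $X$. Much of its theory matches algebraic properties of $\mathcal L$ with the behaviour of solutions [5,13]. In particular, Chen and Qi [6] proved unique solvability under the Cartesian P-property.

Low-order penalty methods were developed for the obstacle problem of American option pricing [22] and for linear complementarity problems [21]; see [19] for recent work on second-order cones. Zhao, Luo and Xiu [23] carried them over to the SDLCP. Their penalty term is $\lambda[G(X)]^{1/k}$, where $k\ge1$ and $G$ is the Löwner operator of a continuous nonincreasing function $g$ satisfying, for some $a>0$,

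$$g(t)=0\ \ (t\ge0),\qquad g(t)\ge-t\ \ (-a\le t<0).\tag{1}$$

They proved convergence for each fixed SDLCP with the Cartesian P-property.

In an obstacle problem there are blocks at every grid point, and their number tends to infinity. Do the Cartesian P-property and the penalty equations still give control in this limit? To address this question we consider, on an open set $\Omega\subset\mathbb R^d$, the *semidefinite obstacle problem*

$$X\succeq0,\qquad Y:=\mathcal L(-\Delta X)+Q\succeq0,\qquad\langle X,Y\rangle=0,\tag{2}$$

and its low-order penalty equation on a grid of mesh size $h$,

$$\mathcal L(-\Delta_hX)+Q-\lambda[G(X)]^{1/k}=0.\tag{3}$$

Here $\mathcal L$ is invertible and acts pointwise, and $Q\in L^\infty(\Omega;\mathbb S)$. A *solution* of (2) is a continuous positive semidefinite field $X$ such that the distribution $Y$ is a positive semidefinite Radon measure and the measure $\langle X,Y\rangle$ vanishes. Pointwise eigenvalue constraints of a similar kind occur in liquid crystal models [12].

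Solutions of the scalar problem have locally bounded second derivatives [11,4]. This is the starting point of its free boundary theory, and the solution $\frac12\max\{x_1,0\}^2$ shows that it is optimal. For systems, which were studied already in [14], the corresponding bound is known in particular settings. Figalli, Kim and Shahgholian [10] obtained it for continuous minimizers when the constraint set has a smooth boundary. Liu [18] showed that a $C^{1,1}$ boundary is the sharp threshold in the Hölder scale. Savin and Yu [20] proved the bound for multiple membranes, where the constraint is polyhedral. Related results concern two-mode optimal switching [1] and a singular cooperative system [8].

These results do not cover the semidefinite cone, whose boundary is both curved and singular. Moreover, (2) has in general neither an energy nor a comparison principle. We know of no earlier $C^{1,1}$ theorem for (2) with full matrix blocks, even when $\mathcal L$ is the identity, or with scalar blocks and a general P-matrix.

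We characterize regularity by two conditions on $\mathcal M=\mathcal L^{-1}$:

- **(S)** If $Z\succeq0$ and $Z\mathcal M(Z)Z\preceq0$, then $Z=0$.
- **(N)** If $Z\mathcal M(Z)Z=0$, then $Z=0$.

Theorem 3.1 states that all solutions of (2) are $C^1$ if and only if (S) holds. For $d\ge2$, all solutions with Hölder data are locally $C^{1,1}$ if and only if both (S) and (N) hold. The Cartesian P-property implies both.

Theorem 3.2 treats (3) on a cube with zero boundary values, when $h$ is small and $(\beta/\lambda)^k\le h^2$ for a constant $\beta$ independent of the mesh. Under (S), with $Q$ continuous, it provides solutions that converge along subsequences, and so proves existence for (2). If also (N) holds and $Q$ is Hölder, their interior second differences are bounded independently of $h,g,k$ and $\lambda$. Theorem 3.3 removes the relation between $\lambda$ and $h$ for strongly monotone $\mathcal L$ and the power penalty. Example 4.3 shows that the uniqueness theorem of [6] does not extend to (2).

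Two scalar techniques enter the proof: quadratic growth through Harnack's inequality [4], and the tracking of quadratic harmonic approximations across scales [2]. The new step is to divide all scales into at most $n+1$ ranges, using the eigenvalues of $X$ at one point. In each range, positivity controls one part of the Hessian and complementarity controls another. Condition (N) says that these two parts determine the whole.

Section 2 collects the algebraic and scalar tools. Section 3 proves the regularity and convergence theorems. Section 4 gives the examples that establish necessity and nonuniqueness.

We write $\langle A,B\rangle=\operatorname{tr}(AB)$, $\|A\|$ for the Frobenius norm, and $A_\nu$ for the $\nu$th block. A *projection* is an orthogonal projection matrix belonging to $\mathbb S$. For a projection $P\ne0$, put
$$\mathcal D_P=\{Z\in\mathbb S: Z\succeq0,\ Z=PZP,\ \operatorname{tr}Z=1\}.$$
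The exponent $\alpha\in(0,1)$ is fixed, and the $C^\alpha$ norm includes the supremum norm. Constants $C$ may change from line to line; dependence on $\mathcal L$ includes dependence on $\mathbb S$.

## 2. Preliminary results

### 2.1. The linear transformation

Condition (S) is the $P_2'$-property of [5] for $\mathcal M$. When all blocks are scalar, (S) says that $\mathcal M$ is strictly semimonotone, or equivalently completely-S, and (N) says that its principal minors are nonzero [7]. Completely-S matrices also govern solvability of the Skorokhod problem in an orthant [3].

If $P$ projects onto the range of $Z$, multiplication by the pseudoinverse of $Z$ shows that

$$Z\mathcal M(Z)Z\preceq0\iff P\mathcal M(Z)P\preceq0,\tag{4}$$

and likewise with equality in place of $\preceq$.

**Definition 2.1** ([6]). $\mathcal L$ has the *Cartesian P-property* if every nonzero $A\in\mathbb S$ has a block with $\langle A_\nu,\mathcal L(A)_\nu\rangle>0$. It is *strongly monotone* if $\langle A,\mathcal L(A)\rangle>0$ for all $A\neq0$.

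**Lemma 2.1.** *If $\mathcal L$ has the Cartesian P-property, then it is invertible and (S) and (N) hold.*

**Proof.** Invertibility is immediate. Suppose that $Z\ne0$ violates (S) or (N). By (4), for every $\nu$,
$$\langle Z_\nu,\mathcal M(Z)_\nu\rangle=\langle Z_\nu,(P\mathcal M(Z)P)_\nu\rangle\le0.$$
This contradicts Definition 2.1 with $A=\mathcal M(Z)$. ∎

We need both conditions in a form that is uniform over projections. Put $\mathcal M_t=(1-t)\mathcal M+t\,\mathrm{Id}$.

**Lemma 2.2.** (i) *Under (S) there is $c>0$ such that, for each $t\in[0,1]$ and each projection $P\ne0$, some $E\in\mathcal D_P$ satisfies*

$$\langle E,\mathcal M_t(Z)\rangle\ge c\operatorname{tr}Z\qquad\text{whenever }Z=PZP\succeq0.\tag{5}$$

(ii) *Under (N) there is $C$ such that, for all $A\in\mathbb S$ and all projections $P$,*

$$\|A\|\le C\big(\|PAP\|+\|\mathcal L(A)-P\mathcal L(A)P\|\big).\tag{6}$$

**Proof.** (i) Let $Z\in\mathcal D_P$. By (S), $P\mathcal M(Z)P$ has a positive eigenvalue. Hence so does
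$$P\mathcal M_t(Z)P=(1-t)P\mathcal M(Z)P+tZ.$$
The triples $(t,P,Z)$ form a compact set, so the largest eigenvalue is at least some $c>0$. Its spectral projection, normalized to trace one, lies in $\mathcal D_P$. Thus
$$\min_{Z\in\mathcal D_P}\max_{E\in\mathcal D_P}\langle E,\mathcal M_t(Z)\rangle\ge c,$$
and the minimax theorem gives (5).

(ii) If the right side of (6) vanishes, then $Z=\mathcal L(A)$ satisfies $Z=PZP$ and $P\mathcal M(Z)P=0$. By (N), $A=0$. Now use compactness of the set of pairs $(P,A)$ with $\|A\|=1$. ∎

For $Z\succeq0$ and any projection $P$ we also have

$$\|Z-PZP\|\le2\big(\operatorname{tr}Z\cdot\langle I-P,Z\rangle\big)^{1/2}.\tag{7}$$

Indeed, $Z-PZP=(I-P)Z+PZ(I-P)$, and each term has norm at most $\|(I-P)Z^{1/2}\|\,\|Z^{1/2}\|$.

### 2.2. Löwner operators

For a real function $\psi$ and a spectral decomposition $A=\sum a_iu_iu_i^T$, the Löwner operator is $\psi(A)=\sum\psi(a_i)u_iu_i^T$. It is continuous when $\psi$ is. If $B=\sum b_jv_jv_j^T$, then
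$$\|\psi(A)-\psi(B)\|^2=\sum_{i,j}(\psi(a_i)-\psi(b_j))^2(u_i^Tv_j)^2.$$
The weights $(u_i^Tv_j)^2$ sum to $n$. So if $|\psi(s)-\psi(t)|\le4|s-t|^{1/k}$, Hölder's inequality gives

$$\|\psi(A)-\psi(B)\|\le4\sqrt n\,\|A-B\|^{1/k}.\tag{8}$$

### 2.3. Scalar estimates

We treat grids and the continuum together. On $h\mathbb Z^d$, let $D_{ii}$ be the three-point second difference quotient, let $D_{ij}$ for $i\ne j$ be the product of two central first difference quotients, and put $\Delta_h=\sum_iD_{ii}$.

The value $h=0$ stands for $\mathbb R^d$, with $D_{ij}=\partial_i\partial_j$. In that case functions are continuous with bounded distributional Laplacian, and relations involving Laplacians hold almost everywhere.

A *radius* is any positive number if $h=0$, and one of $h,2h,4h,\dots$ if $h>0$. Let $K_r=\{x:|x|_\infty\le r\}$, and let $|u|_r$ be the supremum of $|u|$ on $K_r$. For Laplacians the supremum is over interior points only. Let $u^r$ be the $\Delta_h$-harmonic function on $K_r$ that equals $u$ where $|x|_\infty=r$. For fixed indices $i,j$, define the linear functional
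$$H_r[u]=D_{ij}u^r(0).$$

**Lemma 2.3.** *The following hold with $C$ depending only on $d$.*

1. *If $u\ge0$ on $K_{2r}$, then $u(x)\le C\big(u(y)+r^2|\Delta_hu|_{2r}\big)$ for $x,y\in K_r$.*
2. $|H_r[u]|\le Cr^{-2}|u|_r$.
3. *$|H_{2r}[u]-H_r[u]|\le C|\Delta_hu-\gamma|_{2r}$ for every constant $\gamma$.*
4. *The number $D_{ij}u(0)-\delta_{ij}\Delta_hu(0)/d$ equals $H_h[u]$ if $h>0$. It equals $\lim_{r\to0}H_r[u]$ if $h=0$ and $u$ has a second-order Taylor expansion at $0$.*
5. *If $h>0$, then $|u(\pm he_i)-u(0)|/h\le C\big(r^{-1}|u|_r+r|\Delta_hu|_r\big)$.*

**Proof.** We use two standard facts. A nonnegative harmonic function on $K_{2r}$ satisfies Harnack's inequality on $K_r$. If $v$ is harmonic on $K_r$, its derivatives or difference quotients of order $l=1,2$ at $0$ are bounded by $Cr^{-l}|v|_r$. For the lattice versions see [16, Section 6.3]; both are elementary when $r/h$ is bounded.

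Comparison with $(r^2-x_1^2)/2$ gives

$$|u-u^r|_r\le\tfrac12r^2|\Delta_hu|_r.\tag{9}$$

Part 1 follows from (9) and Harnack's inequality for $u^{2r}$. Part 2 follows from $|u^r|_r\le|u|_r$.

The function $u^{2r}-u^r$ is harmonic on $K_r$ and is bounded by $Cr^2|\Delta_hu|_{2r}$. This proves part 3 for $\gamma=0$. The harmonic replacement of $|x|^2$ has all the symmetries of the cube, so its Hessian at $0$ is a traceless multiple of the identity. Thus $H_r[|x|^2]=0$, and we may replace $u$ by $u-\gamma|x|^2/(2d)$.

For $h>0$, part 4 holds because $u^h-u$ equals $h^2\Delta_hu(0)/(2d)$ at $0$ and vanishes elsewhere. For $h=0$, write the Taylor polynomial as a harmonic polynomial plus a multiple of $|x|^2$, and apply part 2 to the remainder.

For part 5, write $u=u^r+(u^{r/2}-u^r)+\dots+(u-u^h)$ on $K_h$. Apply the first-order estimate to the harmonic terms and (9) to the last term, and sum the geometric series. ∎

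We apply $H_r$ and parts 2–5 to matrix fields entry by entry. The functional $H_r$ commutes with constant linear transformations of $\mathbb S$.

## 3. Regularity and convergence analysis

### 3.1. The obstacle problem

We first bound the multiplier. The estimate is of Lewy–Stampacchia type [17].

**Lemma 3.1.** *Under (S), every solution of (2) has $Y\in L^\infty(\Omega;\mathbb S)$ and $\|Y\|_\infty\le C\|Q\|_\infty$, where $C$ depends only on $d$ and $\mathcal L$.*

**Proof.** Write $Y=Z\mu$, where $\mu=\operatorname{tr}Y$. For $\mu$-almost every $x$ we have $Z(x)\succeq0$, $\operatorname{tr}Z(x)=1$ and $\langle X(x),Z(x)\rangle=0$.

Fix $x_0\in\Omega$. Let $P$ project onto the kernel of $X(x_0)$, and choose $\theta>0$ with $X(x_0)\succeq\theta(I-P)$. For $\mu$-almost every $x$,
$$\theta\langle I-P,Z(x)\rangle\le\langle X(x_0)-X(x),Z(x)\rangle\le\|X(x_0)-X(x)\|.$$
If $P=0$, this shows that $\mu$ vanishes near $x_0$. Otherwise take $E$ from Lemma 2.2(i) with $t=0$. By (5), (7) and the continuity of $X$, we have $\langle E,\mathcal M(Z(x))\rangle\ge c/2$ for $\mu$-almost every $x$ near $x_0$.

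The function $w=\langle E,X\rangle$ is nonnegative and vanishes at $x_0$. Since $\Delta X=\mathcal M(Q-Y)$, near $x_0$ it satisfies
$$\Delta w\le b-\tfrac c2\mu,\qquad b=\|\mathcal M\|\,\|Q\|_\infty.$$
Hence $w-b|x-x_0|^2/(2d)$ is superharmonic, and $\int_{B_{2r}(x_0)}w\le Cbr^{d+2}$ for small $r$.

Test the differential inequality with a cutoff $0\le\eta\le1$ supported in $B_{2r}(x_0)$, equal to one on $B_r(x_0)$, and satisfying $|\Delta\eta|\le Cr^{-2}$. We obtain
$$\tfrac c2\,\mu(B_r(x_0))\le b|B_{2r}|+Cr^{-2}\int_{B_{2r}(x_0)}w\le Cbr^d.$$
So the upper Lebesgue density of $\mu$ is at most $Cb/c$ at every point. The differentiation lemma for Radon measures [9, Section 1.6] gives $\mu\le(Cb/c)\,dx$. ∎

The central estimate applies to exact and penalized solutions alike. It concerns pairs satisfying

$$\Delta_hX=\mathcal M(Q-Y),\qquad X\succeq-\varepsilon I,\qquad0\preceq Y\preceq\beta I,\qquad\langle X,Y\rangle\le0.\tag{10}$$

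Relations involving $Y$ are required only at interior points.

**Proposition 3.1.** *Assume (N). Let $h,\varepsilon\ge0$, and let $R\le1$ be a radius. Suppose that (10) holds on $K_{2R}$ and $\|Q\|_{C^\alpha}\le q$. Then*
$$\|H_r[X]\|\le C\big(1+R^{-2}|X|_R\big)$$
*for every radius $r\in\{R,R/2,R/4,\dots\}$ with $r^2\ge\varepsilon$. The constant depends only on $d,\mathcal L,\alpha,\beta$ and $q$.*

**Proof.** All radii $r,s,t$ below are of the kind in the statement. Put $W=X+\varepsilon I\succeq0$ and $H_r=H_r[X]=H_r[W]$. Note that $\|\Delta_hW\|\le C$.

*Step 1: consequences of positivity.* Lemma 2.3(1), applied to $\xi^TW\xi$ for every unit vector $\xi$, gives

$$W(x)\preceq C\big(W(y)+r^2I\big),\qquad x,y\in K_r.\tag{11}$$

Take $x=0$ and pair with $Y(y)$. Since $\langle W(y),Y(y)\rangle\le n\beta\varepsilon\le n\beta r^2$, we get

$$\langle W(0),Y(y)\rangle\le Cr^2,\qquad y\in K_r.\tag{12}$$

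Let $P_r$ be the spectral projection of $W(0)$ for its eigenvalues in $[0,r^2]$. Taking $y=0$ in (11) gives $0\preceq P_rWP_r\preceq Cr^2I$ on $K_r$. By Lemma 2.3(2),

$$\|P_rH_rP_r\|\le C.\tag{13}$$

*Step 2: radii with the same projection.* Suppose that $s<t$ and $P_s=P_t=P$. We claim that

$$\|H_t-H_s\|\le C,\tag{14}$$

however large $t/s$ is.

Since $W(0)\succeq t^2(I-P)$, inequality (12) gives $\langle I-P,Y\rangle\le Cr^2/t^2$ on $K_r$. By (7),
$$\|Y-PYP\|\le Cr/t\qquad\text{on }K_r.$$
Define $\mathcal T(A)=\mathcal L(A)-P\mathcal L(A)P$. By (10),
$$\Delta_h\mathcal T(X)=(Q-PQP)-(Y-PYP).$$
On $K_r$, the right side is within $C(r^\alpha+r/t)$ of the constant matrix $Q(0)-PQ(0)P$. Summing Lemma 2.3(3) over the dyadic radii between $s$ and $t$, we find
$$\|\mathcal T(H_t-H_s)\|\le C\sum_{s<r\le t}\Big(r^\alpha+\frac rt\Big)\le C.$$
Also $\|P(H_t-H_s)P\|\le C$, by (13) at the two radii $s$ and $t$. Now (6) proves (14).

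*Step 3: all radii.* The projections $P_r$ are nested. They therefore divide the radii into at most $n+1$ groups of consecutive radii with a common projection. Within a group, (14) applies. Passing from one group to the next changes $H_r$ by at most $C$, by Lemma 2.3(3). Finally, $\|H_R\|\le CR^{-2}|X|_R$ by Lemma 2.3(2). Adding these bounds proves the proposition. ∎

**Theorem 3.1.** *Let $\mathcal L$ be invertible, and let $\Omega\subset\mathbb R^d$ be nonempty, bounded and open.*

(i) *Every solution of (2), for every $Q\in L^\infty(\Omega;\mathbb S)$, is of class $C^1$ if and only if (S) holds.*

(ii) *Let $d\ge2$. Every solution of (2), for every $Q\in C^\alpha(\Omega;\mathbb S)$, is locally of class $C^{1,1}$ if and only if (S) and (N) hold. In that case, for $\Omega'\Subset\Omega$,*

$$\|D^2X\|_{L^\infty(\Omega')}\le C\big(\|X\|_{L^\infty(\Omega)}+\|Q\|_{C^\alpha(\Omega)}\big),\tag{15}$$

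*where $C$ depends only on $d,\mathcal L,\alpha$ and $\operatorname{dist}(\Omega',\partial\Omega)$.*

*In particular, (15) holds whenever $\mathcal L$ has the Cartesian P-property.*

**Proof.** Under (S), Lemma 3.1 gives $\Delta X\in L^\infty$. Thus $X\in W^{2,p}_{\rm loc}$ for all finite $p$. In particular, $X\in C^1$, and $X$ has a second-order Taylor expansion, with its weak derivatives as coefficients, at almost every point.

Assume also (N). After shrinking $\Omega$ we may suppose that $X$ is bounded. By homogeneity we may then suppose that $\|X\|_\infty+\|Q\|_{C^\alpha}\le1$. By Lemma 3.1, (10) holds with $h=\varepsilon=0$ and $\beta=\beta(d,\mathcal L)$.

Apply Proposition 3.1 about each point of $\Omega'$, with a fixed small $R$. Lemma 2.3(4) bounds $\partial_i\partial_jX-\delta_{ij}\Delta X/d$ almost everywhere in $\Omega'$. Since $\Delta X$ is bounded, (15) follows. The last assertion follows from Lemma 2.1.

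Necessity of (S) and (N) is proved in Examples 4.1 and 4.2. ∎

### 3.2. The penalty equations

In this subsection $\Omega=(0,1)^d$, $1/h$ is an integer greater than one, and $\rho(x)=\operatorname{dist}(x,\partial\Omega)$. Equation (3) is imposed at interior nodes, with $X=0$ at boundary nodes. Uniform convergence of grid functions refers to their multilinear interpolants.

**Lemma 3.2.** *Fix $\beta$ and $Q\in C(\overline\Omega;\mathbb S)$. Let $(X_h,Y_h)$ satisfy (10) with $\varepsilon=\varepsilon_h$, and let $X_h$ vanish on the boundary.*

(i) *We have $\|X_h(x)\|\le C\rho(x)$, and the $X_h$ are uniformly Lipschitz. The constants depend only on $d,\mathcal L,\beta$ and $\|Q\|_\infty$.*

(ii) *Any sequence with $h\to0$ and $\varepsilon_h\to0$ has a subsequence converging uniformly to a solution of (2) that vanishes on $\partial\Omega$.*

(iii) *If (N) holds, $Q\in C^\alpha$ and $\varepsilon_h\le h^2$, then $\|D_{ij}X_h(x)\|\le C/\rho(x)$ at all interior nodes. Here $C$ depends only on $d,\mathcal L,\alpha,\beta$ and $\|Q\|_{C^\alpha}$.*

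**Proof.** (i) The fields $\Delta_hX_h$ are uniformly bounded. Comparing each entry with multiples of $x_i(1-x_i)$ gives the first bound. At an interior node $x$, apply Lemma 2.3(5) with the largest radius $r\le\rho(x)$. This bounds all first difference quotients.

(ii) Extend $Y_h$ as a constant on the cell centred at each interior node, and by zero elsewhere. Along a subsequence, $X_h\to X$ uniformly and $Y_h\to Y$ weakly-$*$ in $L^\infty$. Both limits are positive semidefinite. Summation by parts against test functions gives $Y=\mathcal L(-\Delta X)+Q$. By (10) and (i), the extensions satisfy $\langle X_h,Y_h\rangle\le Ch$. Hence $\int\langle X,Y\rangle\le0$, and so $\langle X,Y\rangle=0$.

(iii) If $\rho(x)=h$, use (i). Otherwise let $R$ be the largest radius with $2R\le\rho(x)$, so that $R>\rho(x)/4$. Apply Proposition 3.1 about $x$ with $r=h$, and then (i) and Lemma 2.3(4). ∎

Assume (S), take $c$ from Lemma 2.2, and set

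$$\beta=\frac{\|\mathcal M\|\,\|Q\|_\infty+2d+1}{c}.\tag{16}$$

Call a solution of (3) *admissible* if $\lambda[G(X)]^{1/k}\preceq\beta I$ at every node. This can be checked on a computed solution.

**Theorem 3.2.** *Assume (S), and let $Q\in C(\overline\Omega;\mathbb S)$. Let $g$ be continuous and nonincreasing and satisfy (1). Suppose that $k\ge1$, $\lambda>0$ and*

$$\varepsilon:=(\beta/\lambda)^k\le h^2<a.\tag{17}$$

(i) *Equation (3) has an admissible solution. Every admissible solution satisfies $X\succeq-\varepsilon I$.*

(ii) *Every sequence of admissible solutions with $h\to0$ has a subsequence converging uniformly to a solution of (2) with zero boundary values. Here $g,k,\lambda$ may vary, subject to (17). In particular, such a solution of (2) exists.*

(iii) *If also (N) holds and $Q\in C^\alpha$, every admissible solution satisfies*
$$\|D_{ij}X(x)\|\le C/\rho(x),$$
*with $C$ independent of $h,g,k$ and $\lambda$.*

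**Proof.** Put $\Phi(X)=\lambda[G(X)]^{1/k}$. This matrix is positive semidefinite, and its range lies in the negative eigenspace of $X$. In particular, $\langle X,\Phi(X)\rangle\le0$.

Suppose that $\Phi(X)\preceq\beta I$. Every eigenvalue $s$ of $X$ then satisfies $g(s)\le\varepsilon<a$. Since $g\ge a$ on $(-\infty,-a]$, we have $s>-a$, and (1) gives $s\ge-\varepsilon$. Thus admissible solutions satisfy (10) with $Y=\Phi(X)$, and (ii) and (iii) follow from Lemma 3.2.

It remains to prove existence. On the space of grid functions with zero boundary values, define
$$F_t(X)=-\Delta_hX+(1-t)\mathcal M(Q)-\mathcal M_t(\Phi(X)),\qquad0\le t\le1.$$
The zeros of $F_0$ are the solutions of (3). Let $\mathcal U$ be the open set of those $X$ with $\Phi(X)\prec\beta I$ at every node. It contains $0$.

Let $X\in\overline{\mathcal U}$ be a zero of $F_t$. We have just seen that $X\succeq-\varepsilon I$. At a node $x$ with $\Phi(X(x))\ne0$, let $P$ project onto the negative eigenspace of $X(x)$, and take $E$ from (5). The function $w=\langle E,X\rangle$ satisfies $w(x)\le0$, and $w\ge-h^2$ at every node. Therefore
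$$-2d\le\Delta_hw(x)\le\|\mathcal M\|\,\|Q\|_\infty-c\operatorname{tr}\Phi(X(x)).$$
By (16), $\operatorname{tr}\Phi(X(x))<\beta$. Hence no $F_t$ vanishes on $\partial\mathcal U$.

Since $\Delta_h$ is invertible, the zeros of all the $F_t$ in $\overline{\mathcal U}$ lie in one open ball $\mathcal B$ about $0$. So the Brouwer degree of $F_t$ on $\mathcal U\cap\mathcal B$ does not depend on $t$. For $X\ne0$,
$$\sum_x\langle F_1(X),X\rangle\ge\sum_x\langle-\Delta_hX,X\rangle>0.$$
The linear homotopy from $F_1$ to the identity shows that the degree is one. Thus $F_0$ has a zero in $\mathcal U$. ∎

For example, the penalty parameter may stay at $\lambda=2\beta$ as the mesh is refined, provided $k\ge2\log_2(1/h)$. Theorem 3.2 makes no assertion about inadmissible solutions and gives no convergence rate. In the strongly monotone case, with the power penalty, both (17) and the restriction to admissible solutions can be dropped.

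**Theorem 3.3.** *Let $\mathcal L$ be strongly monotone, $g(t)=\max\{-t,0\}$ and $Q\in C^\alpha(\overline\Omega;\mathbb S)$. There are $\beta_1,C>0$, depending only on $d,\mathcal L,\alpha$ and $\|Q\|_{C^\alpha}$, with the following property. For all $h$, $\lambda>0$ and $k\ge1$, equation (3) has exactly one solution. With $\varepsilon=(\beta_1/\lambda)^k$, it satisfies $X\succeq-\varepsilon I$ and*

$$\|D_{ij}X(x)\|\le C\big(k+1/\rho(x)\big)\qquad\text{whenever }\rho(x)\ge8\sqrt\varepsilon.\tag{18}$$

*As $h\to0$ and $\varepsilon\to0$, in any manner, these solutions converge uniformly to the unique solution of (2) in $C(\overline\Omega;\mathbb S)$ with zero boundary values.*

**Proof.** The function $\Psi(X)=\operatorname{tr}\big(G(X)^{1+1/k}\big)$ is convex, and its gradient is a negative multiple of $Y=\lambda[G(X)]^{1/k}$. Summation by parts shows that the left side of (3) is a continuous strongly monotone map. Hence (3) has exactly one solution.

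*The multiplier.* Choose $\kappa>0$ with $\langle Z,\mathcal M(Z)\rangle\ge\kappa\|Z\|^2$, and put $\beta_1=1+\|\mathcal M\|\,\|Q\|_\infty/\kappa$. Let $x$ be an interior node at which $\Psi(X)$ is largest. Convexity gives $\langle Y(x),X(y)-X(x)\rangle\ge0$ for all nodes $y$. Hence, at $x$,
$$0\le\langle Y,\Delta_hX\rangle=\langle Y,\mathcal M(Q-Y)\rangle,$$
so $\|Y(x)\|\le\beta_1$.

Now $\Psi(X)=\lambda^{-k-1}\operatorname{tr}Y^{k+1}$, and $k+1\ge2$. Every eigenvalue of every $Y(y)$ is therefore at most
$$\big(\operatorname{tr}Y(x)^{k+1}\big)^{1/(k+1)}\le\|Y(x)\|\le\beta_1.$$
Thus (10) holds with $\beta_1$ in place of $\beta$.

*Convergence.* Conditions (S) and (N) hold by Lemma 2.1. Two solutions $X,\widetilde X$ of (2) with zero boundary values have bounded Laplacians by Lemma 3.1, and so belong to $H^1_0$. Their difference $U$ satisfies
$$\int\sum_i\langle\mathcal L(\partial_iU),\partial_iU\rangle=\int\langle Y-\widetilde Y,X-\widetilde X\rangle\le0.$$
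Hence $U=0$, and Lemma 3.2(ii) gives convergence.

*Second differences.* If $\varepsilon\le h^2$, use Lemma 3.2(iii). Otherwise let $\sigma$ be the radius with $\sqrt\varepsilon\le\sigma<2\sqrt\varepsilon$. Move the node $x$ to the origin. Since $4\sigma\le\rho(x)$, Proposition 3.1 and Lemma 3.2(i) give $\|H_\sigma[X]\|\le C/\rho(x)$.

For smaller radii, put $W=X+2\varepsilon I\succeq\varepsilon I$. For a unit vector $\xi$, the function $w=\xi^TW\xi$ is at most $Cw(0)$ on $K_{2\sigma}$, by Lemma 2.3(1). By Lemma 2.3(5), its first difference quotients on $K_\sigma$ are at most $Cw(0)/\sigma$. Consequently,
$$\pm\big(W(y)-W(0)\big)\preceq C\frac r\sigma W(0),\qquad y\in K_r,\ r\le\sigma.$$

Let $V=\varepsilon W^{-1}$, so that $0\prec V\preceq I$. Inversion reverses the semidefinite order, which gives $\|V(y)-V(0)\|\le Cr/\sigma$ when $r/\sigma$ is small. For other $r$ this bound is trivial. We have $Y=\beta_1\psi(V)$, where
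$$\psi(v)=\max\{2-1/v,0\}^{1/k},\qquad0<v\le1.$$
This function satisfies the hypothesis of (8), so $\|Y(y)-Y(0)\|\le C(r/\sigma)^{1/k}$ on $K_r$. Lemma 2.3(3) now yields
$$\|H_h[X]-H_\sigma[X]\|\le C\sum_{h<r\le\sigma}\big(r^\alpha+(r/\sigma)^{1/k}\big)\le Ck,$$
where the sum is over radii. Lemma 2.3(4) completes the proof. ∎

**Remark 3.1.** Apart from the block decomposition, the proofs in this paper use only that $\mathbb S$ is a space of symmetric matrices that contains $I$ and is closed under squaring. Such a space contains the spectral projections of its elements and all products $ABA$ of its elements. One may therefore take blocks of the form $tI+\sum x_i\Gamma_i$, where the $\Gamma_i$ are two or more anticommuting symmetric involutions. Such a block is positive semidefinite exactly when $t\ge|x|$. Theorems 3.1–3.3 thus cover products of second-order cones as well.

## 4. Examples

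The first two examples complete the proof of Theorem 3.1. They are constructed near the origin. Replacing $X(x)$ by $\tau^{-2}X(\tau(x-x_0))$, with $x_0\in\Omega$ and $\tau$ small, transfers them to any bounded $\Omega$.

**Example 4.1** (necessity of (S)). Let $Z\ne0$ violate (S), and let $P$ project onto its range. Then $A=\mathcal M(Z)\ne0$, and $PAP\preceq0$ by (4). For $|x_1|<1/(2\|A\|)$, put
$$X=I-P-|x_1|A+2\|A\|^2x_1^2P,\qquad Q=4\|A\|^2\mathcal L(P).$$
For a vector $\xi$, write $u=|(I-P)\xi|$ and $v=\|A\|\,|x_1|\,|P\xi|$. Then
$$\xi^TX\xi\ge\tfrac12u^2-2uv+2v^2\ge0.$$
The multiplier $Y$ is $2Z$ times surface measure on $\{x_1=0\}$, where $X=I-P$. So $X$ solves (2) with constant $Q$, and it is not $C^1$.

**Example 4.2** (necessity of (N)). Let $d\ge2$, let $Z\ne0$ violate (N), and let $P$ project onto its range. Then $A=\mathcal M(Z)\ne0$ and $PAP=0$.

For small $t$, put $U(t)=I-P-tA$, and let $\Pi(t)$ be its spectral projection for the eigenvalues in $(-\frac12,\frac12)$. This projection is analytic in $t$, and $\Pi(0)=P$. Put $N=\Pi U\Pi$. Since $U(0)P=0$, we have
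$$N(0)=0,\qquad N'(0)=-PAP=0.$$

Let $s=(x_1^2+x_2^2)^{1/2}$ and $\phi=(x_1^2-x_2^2)\log s$. Then $\Delta\phi=4(x_1^2-x_2^2)/s^2$ lies in $[-4,4]$, while $D^2\phi$ is unbounded. Near the origin, define
$$X=U(\phi)-N(\phi),\qquad Y=\Pi(\phi)\big(4\|Z\|P+(\Delta\phi)Z\big)\Pi(\phi).$$
Since $X=(I-\Pi)U(I-\Pi)$, both fields are positive semidefinite and $XY=0$. So $X$ solves (2) with
$$Q=Y+\mathcal L(\Delta X)=4\|Z\|\,\Pi P\Pi+\big(\Pi Z\Pi-Z-\mathcal L(N')\big)\Delta\phi-\mathcal L(N'')|\nabla\phi|^2,$$
where $\Pi,N',N''$ are evaluated at $\phi$.

The coefficient of $\Delta\phi$ vanishes at $\phi=0$. Hence $Q$ is a combination of $1$, $\phi\Delta\phi$ and $|\nabla\phi|^2$, with coefficients analytic in $\phi$. The gradients of $\phi$, $\phi\Delta\phi$ and $|\nabla\phi|^2$ are $O(s\log^2s)$, so $Q\in C^1$.

On the other hand, $\langle A,U(t)-N(t)\rangle$ has derivative $-\|A\|^2\ne0$ at $t=0$. Thus $\phi$ is a smooth function of $\langle A,X\rangle$, and $X$ is not $C^{1,1}$.

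With scalar blocks, the matrices
$$\mathcal M=\begin{pmatrix}1&1&0\\1&1&1\\0&1&1\end{pmatrix}\qquad\text{and}\qquad\mathcal M=\begin{pmatrix}1&2\\2&1\end{pmatrix}$$
separate the conditions. The first satisfies (S) but not (N). The second satisfies both, although its inverse is not a P-matrix.

**Example 4.3** (nonuniqueness under the Cartesian P-property). Take $\Omega=(0,1)$ and four scalar blocks, so that $\mathbb S=\mathbb R^4$. Let
$$\mathcal M=\begin{pmatrix}1&1&1&1\\0&1&0&1\\0&1&1&1\\-6&1&1&2\end{pmatrix},\qquad B=\begin{pmatrix}2&2&1&1\\0&2&0&1\\0&1&2&2\\-6&1&2&4\end{pmatrix}.$$
The principal minors of $\mathcal M$ on $\{4\}$ and $\{1,4\}$ are $2$ and $8$, and all the others are $1$. Thus $\mathcal M$ and $\mathcal L=\mathcal M^{-1}$ are P-matrices. Since $\det B=-2$, there are $z\ne0$ and $\theta>0$ with $Bz=-\theta z$.

Put $t_1=t_2=\frac13$ and $t_3=t_4=\frac23$. The Green function $\Gamma(x,y)=\min\{x,y\}(1-\max\{x,y\})$ satisfies $9\,\Gamma(t_i,t_j)\mathcal M_{ij}=B_{ij}$. Let $\eta_i\ge0$ be smooth functions of integral one supported near $t_i$. Put $F_i=z_i\eta_i$, and solve
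$$-U''=\mathcal MF,\qquad U(0)=U(1)=0.$$
As the supports shrink, $U_i$ converges uniformly to a continuous function with value $-\theta z_i/9$ at $t_i$. Fix supports so small that $z_iU_i<0$ on $\operatorname{supp}\eta_i$ whenever $z_i\ne0$.

For these $i$, choose a smooth cutoff $0\le\chi_i\le1$ that equals one on $\operatorname{supp}\eta_i$ and is supported where $U_i\ne0$. If $z_i=0$, put $\chi_i=0$. Choose $T$ with $|U_i|\le Tx(1-x)$ for all $i$, and define
$$X_i=\chi_i\max\{U_i,0\}+(1-\chi_i)Tx(1-x),\qquad Q=F_++\mathcal L(X''),$$
where $F_\pm$ are the positive and negative parts of $F$.

The functions $X$, $X-U$ and $Q$ are smooth. Both $X$ and $X-U$ are nonnegative and vanish at the endpoints, and their multipliers are $F_+$ and $F_-$, respectively. On $\operatorname{supp}\eta_i$ we have $X_i=0$ if $z_i>0$, and $X_i-U_i=0$ if $z_i<0$. Hence they are two different solutions of (2) with the same data.
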